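\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\LK}{\mathbf{LK}}
\newcommand{\LKID}{\mathsf{LKID}}
\newcommand{\CLKID}{\mathsf{CLKID}^{\omega}}
\newcommand{\Seq}{\mathit{Seq}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Ord}{\mathsf{Ord}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\For}[2]{\mathbf{for}\ #1\ \mathbf{do}\ (#2)}

\title{Proof Schemata, Explicit Induction and the Galton Board}
\author{Claude}
\date{Autonomous unpublished manuscript}

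\begin{document}
\maketitle

\begin{abstract}
Leitsch, Loli\'c and Mahler introduced proof schemata based on point transition systems, in which proofs, but neither terms nor formulas, are defined recursively. These schemata prove the 2-Hydra statement, which is unprovable in the induction calculus $\LKID$. We ask whether they also prove every $\LKID$-theorem $\Gamma,N\vec x\vdash\Delta$ in which the natural number predicate $N$, the only inductive predicate, does not occur in $\Gamma,\Delta$. The answer is negative. We give a statement with five universal hypotheses over $0$ and $s$ that follows by two ordinary inductions and has no such proof schema, even with arbitrary cuts and arbitrary terminating recursion. Hence the two formalisms are incomparable, and the ban on strongly quantified induction variables in the known translation of cyclic proofs cannot be lifted. We also give two translations. Proofs of sequents of the above form become schemata if their induction formulas do not contain $N$. If $N$ occurs only positively in them, as in our example, they become schemata after the two defining axioms of $<$ are added to the end-sequent.
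\end{abstract}

\section{Introduction}

An inductive proof of a statement about all numbers yields a proof of each numerical instance. Proof schemata take the resulting sequence of proofs as the primary object and describe it by recursion. The members of the sequence are free of induction, so the classical tools of proof analysis, Herbrand's theorem in particular, apply to them. The reach of this method depends on which inductive theorems have a schema at all.

The known answers are mostly simulation results. Schemata with one parameter correspond to so-called $k$-simple induction~\cite{LPW}, and schemata with several parameters and recursively defined function symbols simulate primitive recursive arithmetic~\cite{LLM25}. Cerna and Loli\'c~\cite{CL} reach Peano arithmetic by letting some parameters serve as eigenvariables. Unprovability results exist for more restricted formalisms, namely certain propositional resolution schemata~\cite{Con} and clause set cycles~\cite{HV}.

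Leitsch, Loli\'c and Mahler~\cite{LLM} recently defined schemata over plain first-order terms and formulas, with a very general recursion on proofs given by point transition systems. These are the schemata we study. They translate a class of proofs in the cyclic calculus $\CLKID$ of Brotherston and Simpson~\cite{BS} into schemata, and so obtain a schema for the 2-Hydra statement. By a theorem of Berardi and Tatsuta~\cite{BT}, this statement has no proof in the calculus $\LKID$ of explicit induction. The translation requires that no variable on which a case split is made is strongly quantified.

This raises the opposite question: are these schemata at least as strong as explicit induction? To make the question fair, we consider sequents $\Gamma,N\vec x\vdash\Delta$ in which the inductive predicate $N$ does not occur in $\Gamma,\Delta$. If $\LKID$ proves such a sequent, then each numerical instance of $\Gamma\vdash\Delta$ has an $\LK$-proof. The only issue is whether proofs of all instances can be generated by one schema. A schema may use any cut formulas, and its calls may follow any well-founded order, so one might expect that they can.

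We show that they cannot. Our counterexample says that the bounces of a ball falling through a Galton board form the binary expansion of a number. Like 2-Hydra, it has no function symbols besides $0$ and $s$. Its instances have Herbrand sequents in which only numerals are substituted. The obstacle is an induction hypothesis that provides a number, on which a second induction is then carried out.

The unprovability proof draws on several known ideas. Berardi and Tatsuta~\cite{BT} use a nonstandard successor structure with quantifier elimination. We use existentially closed structures and a back-and-forth argument~\cite{Hod} for a similar purpose. To defeat arbitrary terminating recursion we change the countermodel at every call, in the manner of the adversary in the pebble games for resolution~\cite{AD}. Our positive results adapt definable cuts~\cite{HP} and asymmetric interpretation (see e.g.~\cite{JS}). The effect of restricting quantification over induction variables on the provably total functions is known from the work of Leivant~\cite{Lei} and of Ostrin and Wainer~\cite{OW}. Growth rates do not explain our example, whose witnesses are below $2^n$.

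Section~\ref{sec.prelim} recalls the two formalisms, and Section~\ref{sec.galton} presents the example and its inductive proof. In Section~\ref{sec.models} we construct models in which every first-order formula depends only on local information. Section~\ref{sec.unprov} uses them to prove the main result, Theorem~\ref{thm.main}. In Section~\ref{sec.trans} we translate $\LKID$-proofs of sequents of the above form into schemata when the induction formulas are free of $N$, and, after adding two axioms for $<$, when they contain $N$ only positively.

\section{Proof Schemata and Explicit Induction}\label{sec.prelim}

\subsection{Proof Schemata}

We recall from~\cite{LLM} what is needed here. The language has equality, the symbols $0$, $s$, $p$ (predecessor), $<,>,\leq,\geq$, and arbitrary further function and predicate symbols. We write $\bar m$ for the numeral $s^m0$. Free variables are either \emph{ordinary} or \emph{parameters}, and $T_0$ is the set of terms built from parameters by $0,s,p$. Derivations use the rules of $\LK$, including cut, with logical and equality axioms. Eigenvariables must be ordinary variables.

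A \emph{condition} is a Boolean combination of comparisons between terms of $T_0$ not containing $p$. For a condition $C$, a \emph{$C$-axiom} is a sequent of comparisons between terms of $T_0$ that is true in $\NN$ whenever $C$ is.

\begin{definition}[semi-proof schema]
A \emph{semi-proof schema} has finitely many proof symbols. Each symbol $\rho$ has a tuple $\vec n$ of parameters, a sequent $\Seq(\rho)$ and a definition
\[
\rho(\vec n)=\{C_1\colon\xi_1,\ \dots,\ C_l\colon\xi_l\},
\]
all with parameters among $\vec n$. Every tuple of numbers satisfies exactly one of the conditions $C_j$. Each $\xi_j$ is a derivation of $\Seq(\rho)$ whose leaves are axioms, $C_j$-axioms or \emph{calls}. A call $\rho'(\vec t\,)$, with $\vec t$ in $T_0$, provides the sequent $\Seq(\rho')$ with $\vec t$ substituted for the parameters of $\rho'$. The sequent of a main symbol $\rho_0$ is the \emph{end-sequent}; it contains all parameters of $\rho_0$.
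\end{definition}

For tuples of numbers we write $(\rho,\vec m)\to(\rho',\vec m')$ if the derivation whose condition holds at $\vec m$ contains a call $\rho'(\vec t\,)$ such that $\vec t$ has the value $\vec m'$ at $\vec m$. This relation describes the point transition system of the schema.

\begin{definition}[proof schema]
A semi-proof schema is a \emph{proof schema} if all parameters of each symbol occur in its sequent and the point transition system is \emph{canonic}. The latter means that some well-founded order on tuples of numbers has $\vec m'$ below $\vec m$ whenever $(\rho,\vec m)\to(\rho',\vec m')$ and $\rho,\rho'$ lie on a common cycle of calls.
\end{definition}

In a proof schema every $\to$-sequence is finite. As far as provability is concerned, this property is also sufficient.

\begin{lemma}\label{lem.canonic}
If every $\to$-sequence of a semi-proof schema is finite, then its end-sequent has a proof schema.
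\end{lemma}
\begin{proof}
Add dummy parameters, for which every call passes $0$, until different symbols have different numbers of parameters. Add $n=n$ to the antecedent for each parameter $n$ of a symbol; at calls these equations are removed by cuts. A tuple now determines its symbol, so the transitive closure of $\to$ gives a well-founded order on tuples. A new main symbol, which calls the old one and is never called, restores the end-sequent.
\end{proof}

\subsection{The System $\LKID$}

Throughout, $N$ is the only inductive predicate. We present $\LKID$ as $\LK$ with equality, the axioms $\vdash N0$ and $Nt\vdash Nst$, and the rule
\[
\frac{\Pi,F(x)\vdash F(sx),\Lambda}{\Pi,Nt,F(0)\vdash F(t),\Lambda}\ \ \mathit{ind}
\]
with eigenvariable $x$. This rule and the one in~\cite{BS} are interderivable with the same \emph{induction formula} $F$. In a proof schema, $N$ is an ordinary predicate symbol.

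\begin{definition}
A \emph{parametric sequent} has the form $\Gamma(\vec x),N\vec x\vdash\Delta(\vec x)$, where $N\vec x$ stands for $Nx_1,\dots,Nx_k$ and $\Gamma,\Delta$ are \emph{$N$-free}, that is, do not contain $N$. A proof schema for it is one with the end-sequent $\Gamma(\vec n),N\vec n\vdash\Delta(\vec n)$, for parameters $\vec n$. A formula is \emph{positive} if it is built from $N$-free formulas and atoms $Nt$ by $\land,\lor,\forall,\exists$.
\end{definition}

\section{The Galton Board Example}\label{sec.galton}

\begin{definition}[Galton statement]
Let $G$ consist of the universal closures of
\begin{align*}
(G_1)\quad & D(0,0),\\
(G_2)\quad & D(u,v)\to D(su,ssv),\\
(G_3)\quad & V(0,y,0),\\
(G_4)\quad & \neg B(x,y)\land V(x,y,u)\land D(u,v)\to V(sx,y,v),\\
(G_5)\quad & B(x,y)\land V(x,sy,u)\land D(u,v)\to V(sx,y,sv).
\end{align*}
The \emph{Galton statement} is the parametric sequent $G,Nx\vdash\exists u\,V(x,0,u)$.
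\end{definition}

A ball in row $x+1$ and column $y$ falls to row $x$. It moves to column $y+1$ if $B(x,y)$ holds, and stays in column $y$ otherwise. The predicate $D$ describes doubling, and $V(x,y,u)$ says that the binary digits of $u$ record the fall from $(x,y)$ to row $0$.

\begin{example}
If $B(\bar2,0)$, $\neg B(\bar1,\bar1)$ and $B(0,\bar1)$, then a ball starting at $(3,0)$ visits $(2,1)$, $(1,1)$ and $(0,2)$. Going back up, we derive $V(0,\bar2,0)$, $V(\bar1,\bar1,\bar1)$, $V(\bar2,\bar1,\bar2)$ and $V(\bar3,0,\bar5)$.
\end{example}

\begin{proposition}\label{prop.lkid}
The Galton statement has an $\LKID$-proof with two inductions, both on positive formulas. It also has a $\CLKID$-proof.
\end{proposition}
\begin{proof}
Put
\[
E(u)=\exists v\,(Nv\land D(u,v)),\qquad F(x)=\forall y\,\exists u\,(Nu\land V(x,y,u)).
\]
From $G_1$ and $G_2$ we get $E(0)$ and $E(u)\to E(su)$, so induction gives $G,Nu\vdash E(u)$. From $G_3$ we get $F(0)$. Assume $F(x)$ and fix $y$. Apply $F(x)$ to $sy$ if $B(x,y)$ holds, and to $y$ otherwise. This gives some $u$ in $N$, and $E(u)$ gives $v$ in $N$ with $D(u,v)$. By $G_5$ or $G_4$, one of $sv$ and $v$ is a witness for $F(sx)$ at $y$. A second induction gives $G,Nx\vdash F(x)$, and the statement follows. Every $\LKID$-theorem is provable in $\CLKID$~\cite{BS}.
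\end{proof}

In the corresponding cyclic proof, each induction becomes a case split and a cycle. The variable $u$ is both the eigenvariable of an $\exists$-left inference and the subject of a case split. This is the situation that the translation in~\cite{LLM} excludes.

\begin{proposition}\label{prop.herbrand}
For each $h\in\NN$, the instances with numerals at most $2^h$ form a Herbrand sequent of $G\vdash\exists u\,V(\bar h,0,u)$.
\end{proposition}
\begin{proof}
A truth assignment satisfying these instances of $G$ satisfies $D(\bar u,\overline{2u})$ for all $u\leq2^h$. By induction on $x$, whenever $x+y\leq h$ it satisfies $V(\bar x,\bar y,\bar u)$ for some $u<2^x$.
\end{proof}

\section{Models of the Galton Axioms}\label{sec.models}

We now construct models of $G$ in which the conclusion fails at some nonstandard row. They will contain so many additional rows, columns and values that quantifiers reveal nothing beyond a bounded neighbourhood of the arguments of a formula.

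\subsection{Boards}

Let $\DD=\ZZ[1/2]$, and let $\Aff$ be the group of maps $u\mapsto2^ku+q$ with $k\in\ZZ$ and $q\in\DD$. It acts transitively on $\DD$ and is generated by $\sfs(u)=u+1$ and $\sfd(u)=2u$. For $g\in\Aff$, let $|g|$ be its word length in $\sfs^{\pm1},\sfd^{\pm1}$, and let $\lambda(g)$ be its exponent $k$. Then $\lambda$ is a homomorphism and $|\lambda(g)|\leq|g|$. Put $g_0=\sfd$ and $g_1=\sfs\sfd$, so that $g_\varepsilon(u)=2u+\varepsilon$.

Let $X$ and $Y$ be disjoint unions of copies of $\ZZ$; their elements are \emph{rows} and \emph{columns}. Let $U$ be a disjoint union of $\DD$ and free $\Aff$-orbits; its elements are \emph{values}. A function $\beta\colon X\times Y\to\{0,1\}$ defines a map $\delta$ on $X\times Y\times U$ by
\[
\delta(x+1,y,u)=(x,\ y+\varepsilon,\ g_\varepsilon^{-1}u),\qquad\text{where }\varepsilon=\beta(x,y).
\]
We say that this step \emph{consults} $(x,y)$, or row $x$. The \emph{path} from a triple $z$ is $z,\delta z,\delta^2z,\dots$

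\begin{lemma}\label{lem.avoid}
Let $H$ be a finite set of consecutive rows and $z$ a triple in a row above $H$. For $x^*\in H$, let $\beta$ be $1$ on row $x^*$ and $0$ on the other rows of $H$, in all columns of the orbit containing the column of $z$. Keep $\beta$ fixed elsewhere. Then, in any given row below $H$, different choices of $x^*$ give the path from $z$ different values.
\end{lemma}
\begin{proof}
The path moves by exactly one column within $H$. So the digits it reads above and below $H$ do not depend on $x^*$. If $j$ rows of $H$ lie above $x^*$ and $z$ has value $u$, then the value in the given row is $g\,\sfd^{-|H|}\sfs^{-2^j}g'u$, with $g,g'$ independent of $j$. These values are distinct because $\sfs$ has no periodic point in $U$.
\end{proof}

\begin{definition}[board]
A \emph{board} $M$ consists of $X,Y,U,\beta$ as above, rows $o,c\in X$, a column $0\in Y$, and sets $P\subseteq U$ and $Z\subseteq X\times Y\times U$ such that
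\begin{enumerate}
\item[(M1)] $P$ contains $0\in\DD$ and is closed under $\sfs$;
\item[(M2)] $(o,y,0)\in Z$ for all $y$;
\item[(M3)] $\delta z\in Z$ implies $z\in Z$;
\item[(M4)] $(c,0,u)\notin Z$ for all $u\in P$.
\end{enumerate}
An \emph{extension} of $M$ is a board obtained by adding orbits, without changing the constants or the restrictions of $\beta,P,Z$ to $M$.
\end{definition}

\begin{definition}[window]
Let $\vec a$ be a finite tuple of rows, columns and values of $M$. An \emph{$r$-term} is an expression $a+i$ with $|i|\leq r$, or $ga$ with $|g|\leq r$, where $a$ is an entry of $\vec a$ or one of the four constants $o,c,0,0$, of the appropriate sort. The elements denoted by $r$-terms form the \emph{$r$-window} of $\vec a$. We write $(M,\vec a)\sim_r(M',\vec a')$ if matching the denotations of each $r$-term gives a well-defined bijection between the two windows that preserves $\beta$, and preserves $P$ and $Z$ in both directions.
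\end{definition}

\subsection{Extensions of Boards}

\begin{lemma}\label{lem.ext}
For all $k,r$ there is $R$ with the following property. If $(M,\vec a)\sim_R(M',\vec a')$ for tuples of length $k$ and $b\in M$, then there are an extension $M''$ of $M'$ and $b'\in M''$ with $(M,\vec ab)\sim_r(M'',\vec a'b')$.
\end{lemma}
\begin{proof}
A map $g\neq1$ has at most one fixed point in $U$, and such a point lies in $\DD$. Choose $r_1\geq2r$ so that every fixed point of a map $g\neq1$ with $|g|\leq2r$ has the form $g'0$ with $|g'|\leq r_1$. Let $w>2r$ bound the size of the $r$-window of any $(k+1)$-tuple, and put
\[
L=w^5+1,\qquad T=wL,\qquad R=r+r_1+2T.
\]
If $b$ is denoted by an $r_1$-term over $\vec a$, take $M''=M'$ and let $b'$ be denoted by the same term over $\vec a'$.

Otherwise, the $r$-terms built on $b$ denote distinct elements outside the $r$-window of $\vec a$. Add to $M'$ a free orbit $O$ of the sort of $b$, and pick $b'\in O$. The same equations between $r$-terms then hold for $\vec ab$ and $\vec a'b'$. Define a map $\kappa$ into $M$ as follows. On the $R$-window of $\vec a'$ it is the given bijection, and on $O$ it is the equivariant map with $\kappa b'=b$. Let $X_r,Y_r,U_r$ be the sorts of the $r$-window of $\vec a'b'$, and let $W=X_r\times Y_r\times U_r$.

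Call a triple \emph{new} if it has a coordinate in $O$. However $\beta'$ is extended to $\beta''$, a path consists only of new triples or only of old ones. The \emph{seeds} are the new triples $z\in W$ with $\kappa z\in Z$ and, if $b$ is a column, the triples $(o,y,0)$ with $y\in O$. Let $Z''$ consist of $Z'$ and the new triples whose path contains a seed. Then (M2) and (M3) hold. Moreover:
\begin{quote}
$(*)$ Let $z$ be a new triple whose coordinates outside $O$ lie in the $r$-window. Suppose its path reaches a seed within $T$ steps, and $\beta''=\beta\circ\kappa$ at all pairs consulted on the way. Then $\kappa z\in Z$.
\end{quote}
Indeed, the old coordinates along this part of the path are denoted by $(r+2T)$-terms, so $\kappa$ commutes with each step. It maps seeds into $Z$, and (M3) in $M$ gives the claim.

It remains to define $\beta''$ and $P''$ in agreement with $\kappa$ on the $r$-window, in such a way that (M1) and (M4) hold and $\kappa z\in Z$ for every new $z\in W\cap Z''$. Conditions (M1) and (M4) are affected only if $b$ is a value.

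\smallskip\noindent
\emph{Case 1: $b$ is a row.} For $x\in O$, put $\beta''(x,y)=\beta(\kappa x,\kappa y)$ if $\kappa y$ is defined, and $\beta''(x,y)=0$ otherwise. A path between two new triples of $W$ has at most $2r$ steps, so $(*)$ applies.

\smallskip\noindent
\emph{Case 2: $b$ is a value.} Here $\beta''=\beta'$. Put $gb'\in P''$ iff $gb\in P$ and $\lambda(g)\leq r$. This agrees with $\kappa$ on the window and satisfies (M1). Let $z=(x,y,gb')\in Z''$ with $x\in X_r$, $y\in Y_r$ and $\lambda(g)\leq r$. Each step lowers $\lambda$ by one, and seeds have $\lambda\geq-r$. So the path reaches its seed within $2r$ steps, and $\kappa z\in Z$ by $(*)$. This covers the new triples of $W\cap Z''$. It also proves (M4): if $(c,0,gb')\in Z''$ and $gb'\in P''$, then $(c,0,gb)\in Z$ and $gb\in P$, which is impossible in $M$.

\smallskip\noindent
\emph{Case 3: $b$ is a column.} A \emph{gap} is the set of rows strictly between two neighbouring elements of $X_r$ in one orbit, provided it has at least $L$ elements. Let $y\in O$. If $x$ lies in no gap, put $\beta''(x,y)=\beta(\kappa x,\kappa y)$ when $\kappa x$ is defined, and $\beta''(x,y)=0$ otherwise. In each gap $H$ we choose a row $x^*$ and let $\beta''(x,y)$, for $x\in H$, be $1$ exactly if $x=x^*$.

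In each orbit the choices are made from the lowest gap upwards. Consider a new $z\in W$ for which $H$ is the first gap below it, a row $x\in X_r$ below $H$, and a value $u\in U_r$. By Lemma~\ref{lem.avoid}, at most one choice of $x^*$ gives the path from $z$ the value $u$ in row $x$. There are at most $w^5<L$ such triples $(z,x,u)$, so we can choose $x^*$ avoiding all of them.

Every seed has its row in $X_r$ and its value in $U_r$. Hence a path from a new $z\in W$ cannot reach a seed after entering a gap. If it reaches one earlier, it does so within $wL=T$ steps, and $(*)$ applies.
\end{proof}

Call a board $M$ \emph{closed} if, for all $r$, all $\vec a$ in $M$ and all $b'$ in an extension $M'$ of $M$, there is $b\in M$ with $(M,\vec ab)\sim_r(M',\vec ab')$. Every board has a closed extension, by the usual construction. The union of a chain of extensions is a board, and extensions do not change windows. We can therefore run through all $r$, $\vec a$ and $\sim_r$-classes, realize each class whenever an extension does so, and repeat this $\omega$ times. If $M'$ is closed, then Lemma~\ref{lem.ext} holds with $M''=M'$.

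\subsection{Locality}

Schemata are one-sorted, so we let each element act as a row, a column and a value simultaneously.

\begin{definition}
For a board $M$, consider the tuples
\[
a=(a_X,a_Y,a_U,a_\ZZ,a_\NN)\in X\times Y\times U\times\ZZ\times\NN,
\]
with $sa=(a_X+1,a_Y+1,\sfs a_U,a_\ZZ+1,a_\NN)$ and $\zero=(o,0,0,0,0)$. The domain of the structure $M^*$ consists of all these tuples except $s^{-i}\zero$ for $i\geq1$. We interpret $0$ by $\zero$, and $p$ by the inverse of $s$ with $p\zero=\zero$. Further,
\begin{align*}
B(a,b)&\iff\beta(a_X,b_Y)=1,\\
D(a,b)&\iff b_U=\sfd a_U\text{ and }b_U\in P,\\
V(a,b,d)&\iff(a_X,b_Y,d_U)\in Z\text{ and }d_U\in P.
\end{align*}
The symbols $<,>,\leq,\geq$ compare the numbers $\|a\|$, where $\|\zero\|=0$ and $\|a\|=\max(a_\ZZ,1)$ for $a\neq\zero$. The predicate $N$ holds everywhere. All other predicates are empty, and all other functions are constantly $\zero$.
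\end{definition}

\begin{definition}
The theory $\Succ$ consists of all sentences true in $(\NN,0,s,p)$, all true closed literals over $0,s,p,<,>,\leq,\geq$, and the sentences
\[
\forall x\,Nx,\qquad\forall x\,(x\neq0\leftrightarrow x>0),\qquad\forall x\,(x\neq0\leftrightarrow x\geq\bar1).
\]
\end{definition}

In particular, $\Succ$ implies the axioms $\mathit{pdef}$ for $N$ that the translation in~\cite{LLM} adds to the end-sequent.

\begin{proposition}\label{prop.model}
$M^*$ satisfies $\Succ$ and $G$. If $a_X=c$, then $\exists u\,V(a,0,u)$ is false in $M^*$.
\end{proposition}
\begin{proof}
Under $0,s,p$ the domain is one copy of $\NN$ together with copies of $\ZZ$. Such a structure is elementarily equivalent to $(\NN,0,s,p)$. The rest of $\Succ$ is immediate. Axioms $G_1,G_2$ follow from (M1) and $\sfd\sfs=\sfs\sfs\sfd$. Axioms $G_3,G_4,G_5$ follow from (M1)--(M3). The last claim is (M4).
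\end{proof}

For tuples $\vec a$ in $M^*$ and $\vec a'$ in $M'^*$, put $a_0=\zero$ and $a'_0=\zero$. We write $\vec a\approx_r\vec a'$ if
\begin{enumerate}
\item[(1)] the tuples of their $X$-, $Y$- and $U$-coordinates are related by $\sim_r$;
\item[(2)] corresponding entries have the same $\ZZ$-coordinate;
\item[(3)] $s^ia_j=a_l$ iff $s^ia'_j=a'_l$, for all $j,l\geq0$ and $0\leq i\leq r$.
\end{enumerate}

\begin{proposition}[locality]\label{prop.local}
For every formula $F(\vec x)$ there is $r$ such that, for all closed boards $M,M'$ and all $\vec a\approx_r\vec a'$, we have $M^*\models F(\vec a)$ iff $M'^*\models F(\vec a')$.
\end{proposition}
\begin{proof}
We use induction on $F$. Let $F$ be atomic, with terms of depth at most $d$, and take $r=2d+1$. Each term evaluates to some $s^ia_j$ with $|i|\leq d$. The same $i,j$ work on both sides, since (3) determines when $p$ is applied to $\zero$. Equations are now decided by (3), comparisons by (2) and (3), and $B,D,V$ by (1). Connectives are immediate.

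Let $F=\exists y\,F'$ and let $r$ work for $F'$. By symmetry it suffices to find $R$ such that, if $\vec a\approx_R\vec a'$, every $b\in M^*$ has a partner $b'$ with $\vec ab\approx_r\vec a'b'$. If $b=s^ia_j$ with $|i|\leq r$, take $b'=s^ia'_j$. This element exists by (3), and $R\geq2r$ suffices. Otherwise, apply Lemma~\ref{lem.ext} three times, with successively smaller radii ending in $r$, to find $b'_X,b'_Y,b'_U$ in the closed board $M'$. The initial radius needed depends only on $r$ and the length of $\vec a$. Put $b'_\ZZ=b_\ZZ$, and choose $b'_\NN$ different from the last coordinates of $\zero$ and of all entries of $\vec a'$. Then (1)--(3) hold.
\end{proof}

\section{Unprovability by Proof Schemata}\label{sec.unprov}

\subsection{Cracked Boards}

Fix a number $h>0$. By Proposition~\ref{prop.herbrand}, the conclusion of the Galton statement cannot fail at row $h$. It can fail if the axioms are suspended at a single row.

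\begin{definition}[cracked board]
Take $\ZZ$ as the set of rows and of columns, and $\DD$ as the set of values. A \emph{cracked board} consists of a row $e$ with $0\leq e<h$, called the \emph{crack}, a function $\beta$ depending only on the row, and a set $Z$ of triples such that
\begin{itemize}
\item $(0,y,0)\in Z$ for all $y$, and $(h,0,u)\notin Z$ for all $u$;
\item $\delta z\in Z$ implies $z\in Z$, unless this step consults row $e$.
\end{itemize}
\end{definition}

\begin{example}\label{ex.crack}
For any $e$ with $0\leq e<h$, we may take $\beta=0$ and $Z=\{(x,y,0):0\leq x\leq e\}$.
\end{example}

The crack can be moved without changing a small part of the board.

\begin{lemma}\label{lem.move}
Let $I\subseteq\ZZ$ and $J\subseteq\DD$ have at most $w$ elements each, with $0,h\in I$ and $0\in J$. Put $L=w^5+1$ and $W=I\times I\times J$. Let $(e,\beta,Z)$ be a cracked board such that $H=\{e,\dots,e+L-1\}$ is disjoint from $I$. Then for every $e'$ with $0\leq e'<h$ there is a cracked board $(e',\beta',Z')$ with $\beta'=\beta$ on $I$ and $Z'\cap W=Z\cap W$.
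\end{lemma}
\begin{proof}
We keep $\beta$ outside $H$ and choose $\beta'$ on $H$ below. The \emph{seeds} are the triples in $Z\cap W$ and all triples $(0,y,0)$. Let $Z'$ consist of the triples whose $\beta'$-path reaches a seed without consulting row $e'$. All requirements follow once we show that $z\in Z'$ implies $z\in Z$ whenever $z\in W$ or $z=(h,0,u)$.

The path from such a $z$ to its seed begins and ends in rows of $I$. So it consults either all rows of $H$ or none. If none, it is also a $\beta$-path avoiding $e$, and $z\in Z$. We choose $\beta'$ so that the other possibility does not occur.

Suppose $e'\geq e$. A path from row $h$ through $H$ consults $e'$, so only starting points $z\in W$ matter. Let $\beta'$ be $1$ on exactly one row of $H$. Every seed has its row in $I$ and its value in $J$. By Lemma~\ref{lem.avoid}, each combination of a starting point, a final row and a final value excludes at most one choice. At most $w^5<L$ choices are excluded.

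Suppose $e'<e$. A path through $H$ that avoids $e'$ cannot reach row $0$, so its seed lies in $W$. Its initial and final columns therefore both lie in $I$. Their difference is the number of consulted rows on which $\beta'$ is $1$. Let $\beta'$ be $1$ on exactly $j$ rows of $H$. Each combination of initial and final rows and columns excludes at most one $j$. At most $w^4<L$ numbers are excluded.
\end{proof}

A cracked board $K=(e,\beta,Z)$ gives a board $M_K$ when the rows on the two sides of the crack are placed in different orbits. Take $X=\ZZ\times\{0,1\}$, $Y=\ZZ$ and $U=P=\DD$. Put $\hat x=(x,0)$ for $x\leq e$ and $\hat x=(x,1)$ for $x>e$, and let $o=\hat0$ and $c=\hat h$. Use $\beta$ on both copies of $\ZZ$. As the set of triples take the closure under (M3) of
\[
\{(\hat x,y,u):(x,y,u)\in Z\}.
\]
The closure adds triples only in the rows $(x,0)$ with $x>e$. So it changes no row $\hat x$, and (M1)--(M4) hold.

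If $M$ extends $M_K$, we represent $m\in\NN$ in $M^*$ by $[m]=(\hat m,m,m,m,0)$. This map is injective, and
\begin{equation}\label{eq.rep}
[0]=\zero,\qquad\|[m]\|=m,\qquad s[m]=[m+1]\ \text{ and }\ p[m+1]=[m]\ \text{ for }m\neq e.
\end{equation}

\subsection{Expressive Power of Proof Schemata}

\begin{theorem}\label{thm.main}
Let $\Theta$ be a finite set of sentences that follow from $\Succ\cup G$. In every semi-proof schema with end-sequent
\[
\Theta,Nn\vdash\exists u\,V(n,0,u),
\]
an infinite $\to$-sequence starts at $(\rho_0,h)$ for all sufficiently large $h$. In particular, this sequent has no proof schema, whatever cut formulas are used.
\end{theorem}
\begin{proof}
For each symbol $\rho$, let $F_\rho(\vec n)$ be the formula expressing $\Seq(\rho)$, with its ordinary free variables universally quantified. Choose $r$ large enough for Proposition~\ref{prop.local} to apply to all $F_\rho$, and at least the depth of every term in the schema. Let $k$ bound the number of parameters of a symbol, and put
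\[
w=(k+2)\cdot|\{g\in\Aff:|g|\leq r\}|,\qquad L=w^5+1.
\]
Fix any $h>2wL$. For a tuple $\vec m$ of at most $k$ numbers, let $I(\vec m)$ and $I^+(\vec m)$ be the sets of integers within distance $r$ and $2r$, respectively, of $0$, $h$ or an entry of $\vec m$. Let $J(\vec m)$ consist of all $gm$, where $|g|\leq r$ and $m$ is $0$ or an entry of $\vec m$. Then $|I(\vec m)|,|J(\vec m)|\leq w$ and $|I^+(\vec m)|\leq2w$.

Say that $e$ is \emph{clear of} a set if the set contains none of $e,\dots,e+L-1$. Since $h>2wL$, for every $\vec m$ some $e$ with $0\leq e<h$ is clear of $I^+(\vec m)$.

Call $(\rho,\vec m)$ \emph{refuted} if there are a cracked board $K$, with crack clear of $I(\vec m)$, and a closed extension $M$ of $M_K$ such that $F_\rho([\vec m])$ is false in $M^*$. By Example~\ref{ex.crack} and Proposition~\ref{prop.model}, the pair $(\rho_0,h)$ is refuted. It suffices to show that every refuted pair has a refuted $\to$-successor.

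Let $K$ and $M$ refute $(\rho,\vec m)$. Apply Lemma~\ref{lem.move} to $I(\vec m)$ and $J(\vec m)$ to obtain a cracked board $K'$ whose crack is clear of $I^+(\vec m)$. Let $M'$ be a closed extension of $M_{K'}$, and write $[m]'$ for the representation of $m$ in $M'^*$. Neither crack lies in $I(\vec m)$. So on both sides $\hat m+i=\widehat{m+i}$ whenever $|i|\leq r$ and $m$ is $0$, $h$ or an entry of $\vec m$. The two $r$-windows are thus copies of the same part of $K$ and $K'$, on which these agree. Together with~\eqref{eq.rep}, this gives $[\vec m]\approx_r[\vec m]'$. By locality, $F_\rho([\vec m]')$ is false in $M'^*$.

Consider the derivation $\xi_j$ of $\Seq(\rho)$ whose condition $C_j$ holds at $\vec m$. Interpret its parameters in $M'^*$ by $[\vec m]'$. At $\vec m$, each $T_0$-term in $\xi_j$ and all its subterms have numerical values in $I(\vec m)$. By~\eqref{eq.rep}, a term with numerical value $m$ therefore denotes $[m]'$. It follows that all $C_j$-axioms in $\xi_j$ are true, and so are the logical and equality axioms.

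No parameter is an eigenvariable. Hence every inference preserves the property of being true for all values of the ordinary variables. The last sequent of $\xi_j$ lacks this property, so some call lacks it too. This call gives a successor $(\rho',\vec m')$ such that $F_{\rho'}([\vec m']')$ is false in $M'^*$. The entries of $\vec m'$ lie in $I(\vec m)$, so $I(\vec m')\subseteq I^+(\vec m)$. Thus $K'$ and $M'$ refute $(\rho',\vec m')$.
\end{proof}

\begin{corollary}\label{cor.incomp}
The Galton statement is provable in $\LKID$ and $\CLKID$ but has no proof schema in the sense of~\cite{LLM}. Hence these proof schemata and $\LKID$ are incomparable.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop.lkid} with Theorem~\ref{thm.main} for $\Theta=G$. In the other direction, 2-Hydra has a proof schema~\cite{LLM} and no $\LKID$-proof~\cite{BT}.
\end{proof}

\begin{corollary}\label{cor.notrans}
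No translation takes every $\CLKID$-proof of a parametric sequent to a proof schema for that sequent, even if it may add $\mathit{pdef}$, or any other finite set of consequences of $\Succ$, to the antecedent.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm.main} to $G$ together with the added sentences.
\end{proof}

It is asked in the conclusion of~\cite{LLM} whether the Herbrand structures of cyclic proofs~\cite{AEL} can always be recovered by passing through a proof schema. For translations as in Corollary~\ref{cor.notrans} the answer is negative. It is negative already for a skolemized prenex sequent whose Herbrand instances need only numerals.

\section{From Inductive Proofs to Proof Schemata}\label{sec.trans}

The counterexample depends on the occurrence of $N$ in its induction formulas and on the absence of axioms for $<$. We now prove a translation result for each of these features. Both translations allow arbitrary strong quantifiers in the input, and both produce schemata with quantified cuts.

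\subsection{Induction Formulas without $N$}

\begin{proposition}\label{prop.free}
If a parametric sequent has an $\LKID$-proof whose induction formulas are $N$-free, then it has a proof schema.
\end{proposition}
\begin{proof}
Let $F_1(x,\vec z),\dots,F_l(x,\vec z)$ be the induction formulas, with all free variables shown, and put
\[
Q(v)=\bigwedge_j\forall\vec z\,\Bigl(F_j(0,\vec z)\land\forall x\,\bigl(F_j(x,\vec z)\to F_j(sx,\vec z)\bigr)\to F_j(v,\vec z)\Bigr).
\]
The formulas $Q(0)$ and $Q(v)\to Q(sv)$ are valid. When $N$ is replaced by $Q$ throughout the proof, the induction formulas do not change, and the induction inferences preserve validity. Hence $\Gamma(\vec n),Q(n_1),\dots,Q(n_k)\vdash\Delta(\vec n)$ has an $\LK$-proof.

Define a symbol $\rho(n)$ for $\vdash Q(n)$. Under the condition $n=0$ it uses the axiom $\vdash n=0$. Under $n>0$ it calls $\rho(pn)$ and uses $\vdash spn=n$. The main symbol calls $\rho(n_1),\dots,\rho(n_k)$ and cuts. Lemma~\ref{lem.canonic} applies.
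\end{proof}

\subsection{Positive Induction Formulas}

Let $\Ord$ consist of the sentences
\[
\forall u\,\neg(u<0),\qquad\forall u\forall v\,(u<sv\leftrightarrow u<v\lor u=v).
\]
Their instances by $T_0$-terms already follow from $C$-axioms. Adding $\Ord$ to a sequent makes them available for bound variables as well. We can then replace $Nt$ by $t<b$, where the schema computes a sufficiently large parameter $b$. We describe these computations in Hoare logic.

\begin{definition}
A \emph{program} is a sequence of assignments $m:=t$, with $m$ a parameter and $t\in T_0$, and of loops $\For{i<a}{\pi}$. In a loop, $i$ and $a$ are distinct parameters to which the program $\pi$ does not assign; the loop itself counts as assigning to $i$. An \emph{assertion} is a formula without ordinary free variables. \emph{Derivable} triples $\{A\}\,\pi\,\{A'\}$ are generated by
\[
\{A(t)\}\ m:=t\ \{A(m)\},\qquad
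\frac{\{A(i)\}\ \pi\ \{A(si)\}}{\{A(0)\}\ \For{i<a}{\pi}\ \{A(a)\}},
\]
by sequential composition, and by the rule of consequence for implications that follow from $\Ord$.
\end{definition}

A \emph{frame} for $\pi$ is an assertion to whose parameters $\pi$ does not assign. By induction on derivations, a frame can be conjoined to both sides of a derivable triple. For a sequent $S$, we write $A,S$ for $S$ with $A$ added to the antecedent.

\begin{lemma}\label{lem.hoare}
Let $\{A\}\,\pi\,\{A'\}$ be derivable and let $H$ be a frame for $\pi$. Let $S$ be a sequent with $\Ord$ in its antecedent, to whose parameters $\pi$ does not assign. Then there is a finite system of proof symbols with an \emph{entry} for $A\land H,S$ and an \emph{exit} for $A'\land H,S$, in which every symbol except the exit has a definition. All its $\to$-sequences are finite, and its calls change only parameters to which $\pi$ assigns.
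\end{lemma}
\begin{proof}
All symbols receive the tuple of all parameters involved. We use induction on the derivation, for all $H$ simultaneously. For $m:=t$, the entry calls the exit with $t$ in place of $m$. For a composition, identify the first exit with the second entry. For the rule of consequence, add a new entry and a new exit, and connect them to the old ones by cuts.

For a loop, take the system for its body with the frame $H\land si\leq a$. Add a symbol $\eta$ for $A(i)\land H\land i\leq a,S$. The new entry calls $\eta$ with $0$ for $i$, using the axiom $\vdash0\leq a$. The exit of the body calls $\eta$ with $si$ for $i$. The definition of $\eta$ has three cases.
\begin{itemize}
\item If $i>a$, it closes with the axiom $i\leq a\vdash$.
\item If $i=a$, it calls the new exit, using $\vdash i=a$.
\item If $i<a$, it calls the entry of the body, using $\vdash si\leq a$.
\end{itemize}
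An infinite sequence would visit $\eta$ infinitely often. This is impossible, since $i$ increases between visits while $a$ stays fixed.
\end{proof}

\begin{theorem}\label{thm.positive}
If a parametric sequent $\Gamma,N\vec x\vdash\Delta$ has an $\LKID$-proof whose induction formulas are positive, then $\Ord,\Gamma,N\vec x\vdash\Delta$ has a proof schema.
\end{theorem}
\begin{proof}
\emph{Step 1: Normal form.} We use free-cut elimination~\cite{BB}. It applies to $\LK$ extended by a substitution-closed family of axioms and of rules with arbitrary side formulas and the usual eigenvariable conditions. It states that cuts can be restricted to formulas that are principal in these axioms or rules. Apply it to the axioms for equality and $N$, and to $\mathit{ind}$ for positive $F$. All remaining cut formulas are positive. So are the formulas of the end-sequent, and positivity passes to subformulas. Thus we obtain a proof containing only positive formulas.

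\smallskip\noindent
\emph{Step 2: Computation of bounds.} For a parameter $a$, let $F^a$ result from $F$ by replacing each $Nt$ by $t<a$. Write $a\sqsubseteq b$ for $\forall u\,(u<a\to u<b)$. If $F$ is positive, then $a\sqsubseteq b$ implies $F^a\to F^b$. For a sequent $S=(\Pi\vdash\Lambda)$ put
\[
S[a,b]\ =\ a\sqsubseteq b\ \land\ \forall\Bigl(\bigwedge\Pi^a\to\bigvee\Lambda^b\Bigr),
\]
where $\forall$ binds all ordinary free variables. We claim that for each $S$ in the proof and all distinct $a,b$, some program $\pi_S(a,b)$ assigns only to $b$ and to fresh parameters and makes $\{\top\}\,\pi_S(a,b)\,\{S[a,b]\}$ derivable. We use induction on the proof.

For logical and equality axioms take $b:=a$. For the two axioms for $N$ take
\[
\For{i<a}{b:=b};\ \ b:=sa,
\]
with the loop invariant $0<si\land\forall u\,(u<i\to su<si)$. By $\Ord$, the invariant holds at $0$ and passes from $i$ to $si$. Its instance at $a$, together with $a\sqsubseteq sa$, gives the claim.

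For unary rules of $\LK$, keep the program of the premise. This is correct because the rules for $\neg$ and $\to$, which move formulas across $\vdash$, act only on $N$-free formulas. For a binary rule with premises $S_1,S_2$, take $\pi_{S_1}(a,b');\pi_{S_2}(b',b)$ with $b'$ fresh. Using a frame, we obtain $S_1[a,b']\land S_2[b',b]$. This implies $S_1[a,b]$ and $S_2[a,b]$, which suffices for the logical rules. For a cut on $F$, let $S_1$ be the premise with $F$ on the right. Both occurrences of $F$ then become $F^{b'}$, and $S[a,b]$ follows.

For $\mathit{ind}$ with premise $S'=(\Pi,F(x)\vdash F(sx),\Lambda)$ take
\[
b:=a;\ \ \For{i<a}{\pi_{S'}(b,b');\ b:=b'},
\]
with the invariant
\[
a\sqsubseteq b\ \land\ \forall\Bigl(\bigwedge\Pi^a\land F^a(0)\to\bigvee\Lambda^b\lor\forall u\,(u<si\to F^b(u))\Bigr).
\]
By $\Ord$ it holds for $i=0$ and $b=a$. It is a frame for $\pi_{S'}(b,b')$. Instantiating the eigenvariable $x$ in $S'[b,b']$ by $i$, and using monotonicity and $\Ord$, we obtain the invariant for $si$ and $b'$. On exit it holds with $a$ for $i$. Since $t<a$ implies $t<sa$, this gives the claim for the conclusion of the rule.

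\smallskip\noindent
\emph{Step 3: Schema assembly.} Let $S_0$ be the end-sequent of the proof, and let $\vec n$ be new parameters. Apply Lemma~\ref{lem.hoare} to $\pi_{S_0}(a,b)$, with
\[
H=\bigwedge_jn_j<a,\qquad S=\bigl(\Ord,\Gamma(\vec n),N\vec n\vdash\Delta(\vec n)\bigr).
\]
Since $\Gamma,\Delta$ are $N$-free, the exit sequent $S_0[a,b]\land H,S$ is valid, and we define the exit by an $\LK$-proof. The main symbol has the sequent $S$ and distinguishes cases according to the first maximal entry $n_l$ of $\vec n$. It calls the entry with $sn_l$ for $a$ and $0$ for the other auxiliary parameters, and proves $H$ from the axioms $\vdash n_j<sn_l$. Lemma~\ref{lem.canonic} completes the proof.
\end{proof}

\begin{corollary}
The sequent $\Ord,G,Nx\vdash\exists u\,V(x,0,u)$ has a proof schema. In Theorem~\ref{thm.positive}, the axioms $\Ord$ can be neither omitted nor replaced by finitely many consequences of $\Succ$.
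\end{corollary}
\begin{proof}
This follows from Proposition~\ref{prop.lkid} and Theorems~\ref{thm.positive} and~\ref{thm.main}.
\end{proof}

\section{Conclusion}

We have shown that proof schemata based on point transition systems, without recursively defined terms or formulas, do not subsume explicit induction (Theorem~\ref{thm.main}). The Galton statement thus plays the role for these schemata that 2-Hydra plays for $\LKID$. In both cases an order relation removes the obstacle. The 2-Hydra statement becomes provable in $\LKID$ when an inductive definition of $\leq$ and the axiom that $0$ is not a successor are added~\cite{BT}. Adding $\Ord$ gives schemata for all parametric sequents provable by positive induction (Theorem~\ref{thm.positive}).

We leave open whether $\Ord$ suffices for all $\LKID$-proofs, or all cyclic proofs, of parametric sequents. Our translation needs monotonicity in $N$, and our countermodels do not satisfy $\Ord$. Theorem~\ref{thm.main} also does not cover schemata with recursively defined formulas, as in~\cite{LPW}, where an iterated disjunction can express that an element is one of $0,\dots,n$. It would be interesting to know which inductive theorems these richer schemata miss.

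\end{document}
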